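# The black-box complexity of fractional linear systems with two noncommuting matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fractional linear system in one positive definite matrix reduces to polylogarithmically many classical linear systems. We show that no such black-box reduction exists for $(A^\alpha+B^\beta)x=b$, where $0<\beta\le\alpha\le1$, $\beta<1$, and $A,B$ are Hermitian with spectra in $[1,\kappa]$. Algorithms may be adaptive and randomized, but they access the matrices only through *calls*. A call applies any function of $A$ or of $B$, or solves any $q\times q$ block system whose blocks are linear combinations of $I$, $A$ and $B$. For fixed $q$ and fixed relative energy error $\varepsilon\le1/2$, the number of calls needed in the worst case over all dimensions has exact order $\kappa^{\theta_q/2}$. The exponent is explicit, with $\theta_1=\beta(1-\beta)$ and $\theta_q\sim\beta(2-\alpha-\beta)/q$, and a preconditioned conjugate gradient method attains it. For $f(A)+g(B)$ with positive nondecreasing concave $f,g$, we determine the complexity up to a factor $O(q^{5/2}\log(1/\varepsilon))$.

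**Keywords.** Fractional linear systems, noncommuting matrices, preconditioning, lower bounds, rational approximation

## 1 Introduction

We study the cost of the following problem:

$$\text{find } x\in\mathbb C^n \text{ such that } Hx=b,\qquad H=f(A)+g(B), \tag{1}$$

where i) $A$ and $B$ are Hermitian matrices with spectra in $[1,\kappa]$, and ii) the *symbols* $f,g:[0,\infty)\to[0,\infty)$ are concave, nondecreasing and positive on $(0,\infty)$. We scale the equation so that $\max\{f(1),g(1)\}=1$. The model case is $(A^\alpha+B^\beta)x=b$. Such systems arise when two spectral fractional operators are added, or when a potential or a local diffusion is added to one of them. Sums of powers of different matrices also occur for multilayer graphs [15].

For a single matrix, the problem is well understood. Contour integrals [12], sinc quadrature [4] and best rational approximation [13] reduce a standard *fractional linear system* (FLS) $A^\alpha x=b$ to polylogarithmically many shifted systems. Sums of powers of one matrix are treated in [7]. The extension method [8, 17] first produces a large coupled system, but diagonalization decouples it [3]. Hofreither [14] showed that these approaches, as well as time stepping, are all forms of rational approximation.

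Antoine and Lorin [2] develop solvers for multi-term systems that call standard FLS solvers, which in turn call classical linear solvers. In their Section 4.1 they propose to treat $A^\alpha+B^\beta$ in the same way, through a system with matrix $X+X^{-1}$, where $X=A^{\alpha/2}B^{-\beta/2}$. The matrix that actually arises is $X+(X^*)^{-1}$, and the two agree only when $A$ and $B$ commute. Their preconditioner $A^{-\alpha}$ remains available, and it gives conjugate gradients an iteration bound $O(\kappa^{\beta/2}\log(1/\varepsilon))$.

We ask whether some other reduction restores a polylogarithmic count and, if not, what the best reduction is. The lower bounds in [5, 10, 16] concern matrix-vector products. They do not apply here, because an algorithm can choose its next solve from a continuum of systems involving both matrices.

### 1.1 Model of computation

Fix an integer $q\ge1$. An algorithm knows $f,g,\kappa,n,b$, and it accesses $A$ and $B$ through two types of calls.

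- **Type I.** Given a function $h$ and a vector $v$, the call returns $h(A)v$ or $h(B)v$. Every standard FLS is thus solved exactly at unit cost.
- **Type II.** Given a triple $L=(L_0,L_1,L_2)$ of complex $q\times q$ matrices and $v\in\mathbb C^{qn}$, the call returns $L(A,B)^{-1}v$, or reports singularity, where

$$L(A,B)=L_0\otimes I+L_1\otimes A+L_2\otimes B. \tag{2}$$

For $q=1$ these are the classical systems, with indefinite and complex combinations included. Larger $q$ covers discretized extensions and sums of rational functions of $A$ and $B$. All other computation is free.

Write $\|v\|_H^2=v^*Hv$. Let $K_q(\varepsilon)$ be the least $k$ such that, in every dimension, some randomized algorithm with at most $k$ calls returns $\tilde x$ satisfying $\|\tilde x-x\|_H\le\varepsilon\|x\|_H$ with probability at least $1/2$ on every input.

The letters $c,C$ denote positive absolute constants. The sign $\asymp$ means equivalence up to such constants, in the Loewner order for matrices.

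### 1.2 Main results

The complexity is governed by a scalar approximation problem. For $\xi\ge0$ set

$$s(\xi)=\kappa\min\{\xi,1\},\qquad t(\xi)=\kappa\min\{1,1/\xi\},\qquad \mu(\xi)=\max\big\{1,\min\{f(s(\xi)),g(t(\xi))\}\big\}. \tag{3}$$

For $y>0$ let $\mu_y(\xi)=\mu(y)\min\{s(\xi)/s(y),\,t(\xi)/t(y)\}$. With all variables ranging over $[1/\kappa,\kappa]$, define

$$D_q=\min_{y_1,\dots,y_q}\ \max_{\xi}\ \frac{\mu(\xi)}{\max\{1,\mu_{y_1}(\xi),\dots,\mu_{y_q}(\xi)\}}. \tag{4}$$

**Theorem 1.** *For all symbols $f,g$ as in (1), all $\kappa\ge1$, $q\ge1$ and $0<\varepsilon\le1/2$,*

$$c\,q^{-5/2}\sqrt{D_q}-1\ \le\ K_q(\varepsilon)\ \le\ C\sqrt{D_q}\,\log(1/\varepsilon). \tag{5}$$

*The upper bound is attained by a deterministic method whose block systems are positive definite, with real $L_0,L_1,L_2$.*

**Theorem 2.** *Let $f(\lambda)=\lambda^\alpha$ and $g(\lambda)=\lambda^\beta$, with $0<\beta\le\alpha\le1$ and $\beta<1$. Then $D_q=\kappa^{\theta_q}$, where*

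$$\frac1{\theta_q}=\max_{\substack{k,j\ge1\\k+j=q+1}}\ \min\left\{\frac{k+1-\alpha}{\beta(1-\alpha)},\ \frac{j}{\beta(1-\beta)},\ \frac{k}{1-\alpha}+\frac j\beta\right\}. \tag{6}$$

*Here $k,j$ are integers, and the first and third terms are infinite when $\alpha=1$.*

For fixed exponents in this range and fixed $\varepsilon\le1/2$, three consequences follow in the model of Subsection 1.1.

1. With systems of the original size, the optimal number of calls has order $\kappa^{\beta(1-\beta)/2}$. This is polynomial in $\kappa$, but it never exceeds $\kappa^{1/8}$.
2. With one fractional term, as in $A+B^\beta$, the order is $\kappa^{\beta(1-\beta)/(2q)}$ for each fixed $q$.
3. Balancing the terms in (6) gives $1/\theta_q=q/(\beta(2-\alpha-\beta))+O(1)$. Hence polylogarithmically many calls suffice if and only if $q$ is at least of order $\log\kappa/\log\log\kappa$. Unlike in the one-matrix case, the extended system cannot be replaced by few systems with a bounded number of blocks.

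### 1.3 Organization of the paper

Section 2 constructs the solver and proves the upper bound in Theorem 1. Section 3 proves the lower bound. Real matrices, longer sums and sparsity are discussed in Section 4, and Section 5 concludes. Theorem 2 is proved in Appendix A.

## 2 Derivation and analysis of the solver

### 2.1 Choice of the parameters

Set $F=\mu/s$ and $\Psi=\mu/t=\xi F$. Since $f(\lambda)/\lambda$ and $g(\lambda)/\lambda$ are nonincreasing, $F$ is nonincreasing and $\Psi$ is nondecreasing. Moreover $\Psi(1/\kappa)=F(\kappa)=1/\kappa$, and

$$\frac{\mu(\xi)}{\mu_y(\xi)}=\begin{cases}F(\xi)/F(y),&\xi\le y,\\ \Psi(\xi)/\Psi(y),&\xi\ge y.\end{cases} \tag{7}$$

We use a variant of the discretization of quasi-concave functions from interpolation theory [6]. Given $D>1$, put $y_{-1}=1/\kappa$. Construct points $\xi_0<y_0<\xi_1<y_1<\cdots$ in $[1/\kappa,\kappa]$ for as long as possible, each time taking the first point after its predecessor that satisfies

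$$\Psi(\xi_j)=D\,\Psi(y_{j-1}),\qquad F(y_j)=F(\xi_j)/D. \tag{8}$$

Consecutive points have ratio at least $D$. Let $m$ be the number of points $y_j$, $j\ge0$, obtained.

**Lemma 3.** *We have $\mu(\xi_j)\ge D$ for $j<m$, and*

$$\mu\le D\max\{1,\mu_{y_0},\dots,\mu_{y_{m-1}}\}\quad\text{on }[1/\kappa,\kappa]. \tag{9}$$

*Moreover, $m\ge q+1$ if $D<D_q$, and $m\le q$ if $D>D_q$.*

**Proof.** If $\xi_j\le1$, then $\mu(\xi_j)=D\mu(y_{j-1})$. Otherwise $\mu(\xi_j)=D\mu(y_j)$. This gives the first claim.

Up to $\xi_0$, or everywhere if $\xi_0$ does not exist, we have $\Psi\le D/\kappa$ and hence $\mu\le D$. For $j<m$, (7) gives $\mu\le D\mu_{y_j}$ on $[\xi_j,\xi_{j+1}]$, or on $[\xi_j,\kappa]$ if $\xi_{j+1}$ does not exist. If $\xi_m$ exists, then $F\le DF(\kappa)$ beyond it, so again $\mu\le D$. This proves (9), and therefore $m\le q$ implies $D_q\le D$.

If $m\ge q+1$, any $q$ points miss one of the intervals $(y_{j-1},y_j)$, $0\le j\le q$. By (7) and (8), the quotient in (4) is then at least $D$ at $\xi_j$. Thus $D_q\ge D$. □

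### 2.2 The preconditioner

Exchanging the two terms of (1) leaves $D_q$ unchanged, so we assume $g(\kappa)\le f(\kappa)$. Take $D=2D_q$, which gives $m\le q$. Set $u=\mu(1)$ and $u_j=\mu(y_j)$, and define

$$(X_j,Y_j)=\begin{cases}(F(y_j)A,\ \Psi(y_j)B),&y_j\le1,\\ (\Psi(y_j)B,\ F(y_j)A),&y_j>1.\end{cases}$$

In both cases $Y_j\preceq u_jI$. Let $*$ be an index for which $u_j$ is largest.

---

**Algorithm 1** Application of the preconditioner $Z$ to a vector $r$

1: Compute $r'=Sr$, where $S=(f(A)+uI)^{-1}$.

2: If $m=0$, set $r''=r'$. Otherwise solve

$$\begin{aligned}\Big(I+X_*+\sum_jY_j\Big)w+\sum_{j\ne*}u_j(w-w_j)&=r',\\ X_jw_j+u_j(w_j-w)&=0\qquad(j\ne*),\end{aligned} \tag{10}$$

and set $r''=w+r'/u_*$.

3: Return $Zr=r'+u^2Sr''$.

---

System (10) is positive definite and has $m\le q$ unknown vectors. The vectors $w_j$ play the role of the layers in an extension method [8, 17].

**Proposition 4.** *The preconditioner satisfies $cH^{-1}\preceq Z\preceq CD_qH^{-1}$.*

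**Proof.** For $X\succ0$ and $\sigma>0$, let $X{:}\sigma=(X^{-1}+\sigma^{-1}I)^{-1}$ be the parallel sum [1]. It satisfies $X{:}\sigma\asymp\min\{X,\sigma\}$ and

$$v^*(X{:}\sigma)v=\min_w\big(w^*Xw+\sigma|v-w|^2\big). \tag{11}$$

Define $\hat H=\mu(A/\kappa)+\mu(\kappa B^{-1})$. The sequences $F(y_j)$ and $\Psi(y_j)$ change by a factor at least $2$ at each step. Hence (7) and (9) give

$$\mu/D\le1+\sum_j\mu_{y_j}\le5\mu,\qquad \sum_ju_j\le4u_*.$$

For $\lambda\in[1,\kappa]$ we have $\mu_{y_j}(\lambda/\kappa)=\min\{F(y_j)\lambda,u_j\}$ and $\mu_{y_j}(\kappa/\lambda)=\min\{\Psi(y_j)\lambda,u_j\}$. Therefore

$$cD^{-1}\hat H\ \preceq\ P_0:=I+\sum_j(X_j{:}u_j+Y_j)\ \preceq\ C\hat H.$$

Write $r''=P^{-1}r'$ in Step 2. We claim that $P\asymp P_0$, which is clear if $m=0$. Otherwise put $T=P_0-X_*{:}u_*$, so that $T\preceq9u_*I$. Eliminating the $w_j$ from (10) shows that $P=(X_*+T){:}u_*$. By (11), $P\succeq X_*{:}u_*$ and $P\succeq T{:}u_*\succeq T/10$. Inserting $w^*Tw\le2v^*Tv+18u_*|v-w|^2$ in (11) gives $P\preceq19\,(X_*{:}u_*)+2T$. This proves the claim.

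Finally, put $H'=f(A){:}u+g(B)$. Since $u=\max\{1,g(\kappa)\}$ and $\max\{f(1),g(1)\}=1$, we have $H'\asymp\hat H$ and $H\asymp f(A)+g(B){:}u$. Computing the first diagonal block of the inverse of

$$\begin{pmatrix}f(A)+uI&-uI\\-uI&g(B)+uI\end{pmatrix}$$

in two ways yields

$$\big(f(A)+g(B){:}u\big)^{-1}=S+u^2S(H')^{-1}S.$$

Comparison with $Z=S+u^2SP^{-1}S$ finishes the proof. □

Conjugate gradients preconditioned by $Z$ reach accuracy $\varepsilon$ in $O(\sqrt{D_q}\log(1/\varepsilon))$ iterations. Each iteration uses four calls of type I and at most one of type II. The upper bound in Theorem 1 follows.

### 2.3 Examples

The table gives the exponent of $\kappa$ in the number of calls for $A^\alpha+B^\beta$. The last three columns are computed from (6).

| $(\alpha,\beta)$ | bound with preconditioner $A^{-\alpha}$ | optimal, $q=1$ | optimal, $q=2$ | optimal, $q=3$ |
|---|---|---|---|---|
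| $(1/2,1/2)$ | $1/4$ | $1/8$ | $1/12$ | $1/16$ |
| $(3/4,1/2)$ | $1/4$ | $1/8$ | $1/16$ | $1/20$ |
| $(3/4,1/4)$ | $1/8$ | $3/32$ | $3/64$ | $1/32$ |
| $(1,1/2)$ | $1/4$ | $1/8$ | $1/16$ | $1/24$ |

## 3 The lower bound

The hard system behaves like a periodic chain with strong links and weak leakage. In the Fourier variable $z$, its solution concentrates near $z=1$. The iterates are rational functions of $z$, and each call adds $O(q)$ poles. We must prevent the algorithm from placing these poles close to $1$.

To do so, we build the $q+1$ links of one period at different spectral scales. For any system (2), one of these links has exactly the same effect as a bounded change of the leakage. The leakage is random, and this leaves the poles with essentially no preferred direction.

Throughout this section $D=D_q/2$. We may assume that $D/q^5$ exceeds a large absolute constant, since the lower bound is otherwise trivial. Lemma 3 supplies points $\xi_0<y_0<\dots<\xi_q<y_q$. Put

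$$\mathcal Y=\{0\}\cup\{y_k/2,\ 2y_k:\ 0\le k\le q\},\qquad \Gamma=D/q.$$

### 3.1 An interpolation identity

**Lemma 5.** *Let $p$ be a complex polynomial of degree at most $q$ with no zero in $\mathcal Y\cup\{\xi_0,\dots,\xi_q\}$. There are an index $j$ and real numbers $E_\eta$, with $\sum_{\eta\in\mathcal Y}|E_\eta|\le C/D$, such that*

$$\frac{\Phi(\xi_j)}{\mu(\xi_j)}=\sum_{\eta\in\mathcal Y}E_\eta\frac{\Phi(\eta)}{\mu(\eta)} \tag{12}$$

*whenever $(1+\xi)p(\xi)\Phi(\xi)$ is a polynomial of degree at most $q+1$.*

**Proof.** Let $\omega(\xi)=\prod_{k=0}^q(\xi-y_k)$ and expand

$$\rho(\xi):=\frac{p(\xi)}{\omega(\xi)}=\sum_{k=0}^qa_k\frac{y_k}{y_k-\xi}.$$

Choose $j$ to maximize $|\rho(\xi_j)|$, and call the maximum $\Lambda$. Since consecutive points have ratio at least $D$,

$$\rho(\xi_i)=\sum_{k\ge i}a_k+O\big(D^{-1}\max_k|a_k|\big)\qquad(0\le i\le q).$$

Taking differences gives $\max_k|a_k|\le3\Lambda$. Every tail sum is then at most $2\Lambda$ in modulus. Hence $|\rho(\eta)|\le C\Lambda$ for $\eta\in\mathcal Y\setminus\{0\}$.

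Let $\Omega(\xi)=\prod_{\eta\in\mathcal Y\setminus\{0\}}(\xi-\eta)$. Suppose that $pr$ is a polynomial of degree at most $q$. On the real line $|p|^2r$ is then a polynomial of degree at most $2q$, and Lagrange interpolation gives

$$r(\xi_j)=\sum_{\eta\ne0}l_\eta\,r(\eta),\qquad l_\eta=\frac{|p(\eta)|^2}{|p(\xi_j)|^2}\,\frac{\Omega(\xi_j)}{\Omega'(\eta)(\xi_j-\eta)}\in\mathbb R.$$

The identity $(\xi-y/2)(\xi-2y)=(\xi-y)^2-\xi y/2$ and the geometric separation imply $|\Omega(\xi_j)|\asymp\omega(\xi_j)^2$ and $\eta|\Omega'(\eta)|\asymp\omega(\eta)^2$. Consequently $|l_\eta|\le C\min\{1,\eta/\xi_j\}$.

Every admissible $\Phi$ has the form $\Phi(0)+\sigma r$, with $r$ as above and $\sigma(\xi)=\xi/(1+\xi)\asymp s(\xi)/\kappa$. Since $\mu(0)=1$, identity (12) holds with

$$E_\eta=l_\eta\frac{\sigma(\xi_j)\mu(\eta)}{\sigma(\eta)\mu(\xi_j)}\quad(\eta\ne0),\qquad E_0=\frac1{\mu(\xi_j)}-\sum_{\eta\ne0}\frac{E_\eta}{\mu(\eta)}.$$

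For $\eta\in\{y_k/2,2y_k\}$, (8) gives

$$|E_\eta|\le\begin{cases}CF(y_k)/F(\xi_j)\le CD^{-(k-j+1)},&k\ge j,\\ C\Psi(y_k)/\Psi(\xi_j)\le CD^{-(j-k)},&k<j.\end{cases}$$

Summing, and using $\mu(\xi_j)\ge D$ for $E_0$, proves the bound. □

### 3.2 A family of systems

An *element* is a pair $e=(j,\xi)$ with $0\le j\le q$ and $\xi\in\mathcal Y\cup\{\xi_j\}$. It carries a Hermitian $2\times2$ matrix $\Theta_e$. We set

$$\Theta_{j,\xi_j}=DJ,\qquad J=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

The matrices $\Theta_{j,\eta}$, $\eta\in\mathcal Y$, are independent and uniformly distributed in the ball of radius $1/2$ about $I$, for the spectral norm. We denote their collection by $\Theta$.

For $|z|=1$ and $w=(w_0,\dots,w_q)\in\mathbb C^{q+1}$, write $w_{q+1}=zw_0$ and $V_jw=(w_j,w_{j+1})$. Define

$$N_e=\Big(\frac{\Theta_e}{q\,\mu(\xi)}\Big)^{1/2}V_j,\qquad Gw=\big(w,(N_ew)_e\big)\in\mathbb C^{q+1}\oplus\bigoplus_e\mathbb C^2.$$

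Since $\mu\ge1$ and $\mu(\xi_j)\ge D$, we have $I\preceq G^*G\preceq CI$.

Let $\Sigma_A$ and $\Sigma_B$ be the diagonal matrices that equal the identity on $\mathbb C^{q+1}$ and act on the element $(j,\xi)$ by the scalars

$$\lambda_A(\xi)=\frac{1+\kappa\xi}{1+\xi},\qquad\lambda_B(\xi)=\frac{\kappa+\xi}{1+\xi}.$$

With $\mathbf e_0$ the first coordinate vector of $\mathbb C^{q+1}$, the system attached to $(z,\Theta)$ is

$$R=I-2G(G^*G)^{-1}G^*,\qquad A=R\Sigma_AR,\qquad B=\Sigma_B,\qquad b=G(G^*G)^{-1}\mathbf e_0. \tag{13}$$

The matrix $R$ is a unitary reflection, so both spectra lie in $[1,\kappa]$.

**Lemma 6.** *Let $W(z)=1+\Gamma|1-z|^2/(q+1)$. For the system (13) and every vector $v$,*

$$v^*Hv\ge c\,W(z)\,|b^*v|^2.$$

*Moreover, $b^*H^{-1}b\ge c/q$ whenever $|\arg z|\le(q+1)/\sqrt\Gamma$.*

**Proof.** Let $v_e$ be the component of $v$ on $e$, and let $w=(G^*G)^{-1}G^*v$. Then $b^*v=w_0$ and $Rv=v-2Gw$. The map $v\mapsto(w,(v_e)_e)$ is bijective, with $|v|^2\asymp|w|^2+\sum_e|v_e|^2$. Write $f_e=f(\lambda_A(\xi))$ and $g_e=g(\lambda_B(\xi))$. Since $H\succeq I$,

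$$v^*Hv\asymp|w|^2+\sum_e\Big(f_e|v_e-2N_ew|^2+(1+g_e)|v_e|^2\Big).$$

We have $\lambda_A\asymp\max\{1,s\}$ and $\lambda_B\asymp\max\{1,t\}$, so concavity gives $1+\min\{f_e,g_e\}\asymp\mu(\xi)$. For fixed $w$, the minimum over the $v_e$ is therefore equivalent to

$$|w|^2+\sum_e\mu(\xi)|N_ew|^2\ \asymp\ |w|^2+\Gamma\sum_{j=0}^q|w_{j+1}-w_j|^2.$$

The differences add up to $(z-1)w_0$, and the Cauchy–Schwarz inequality gives the first claim. For the second, use $b^*H^{-1}b=\max_v|b^*v|^2/v^*Hv$ and take $w_j=\exp(\mathrm ij\arg z/(q+1))$. □

### 3.3 Location of the poles

For a nonzero polynomial $Q$ in $z$, define

$$\mathcal P(Q)=\sum_{|a|<1,\ Q(a)=0}\frac{1-|a|^2}{|1-a|^2},$$

with zeros counted by multiplicity, and set $\mathcal P(0)=0$. The function $\mathcal P$ is subadditive on products, and it is lower semicontinuous by Hurwitz's theorem.

Put $\gamma=z\det(G^*G)$. We replace $\bar z$ by $1/z$ throughout. In the matrix

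$$\begin{pmatrix}I&G\\G^*&0\end{pmatrix}$$

the power $z$ occurs in only one column and $1/z$ in only one row. By Cramer's rule, $\gamma$, $\gamma R$, $\gamma b$ and $\gamma b^*$ are polynomials in $z$ of degree at most $2$.

**Proposition 7.** *For any triple $L$, let $Q_L=\gamma^{2q}\det L(A,B)$, with $A,B$ given by (13).*

1. *For each $\Theta$, both $Q_L$ and $Q_L\,L(A,B)^{-1}$, where the latter is defined, are given by polynomials in $z$ of degree at most $4q$.*
2. *$Q_L$ is also a polynomial in the real coordinates of $\Theta$, of degree bounded in terms of $q$.*
3. *$\mathbb E_\Theta\,\mathcal P(Q_L(\cdot,\Theta))\le Cq$.*

**Proof.** Let $\mathcal L=L(\Sigma_A,\Sigma_B)$. Omitting factors $I_q\otimes$, the equation $L(A,B)v=r$ is equivalent to

$$\begin{aligned}\mathcal Lv-2(L_1\otimes\Sigma_AG)w-2(L_1\otimes G)w'&=r,\\ G^*Gw-G^*v&=0,\\ G^*Gw'+2G^*\Sigma_AGw-G^*\Sigma_Av&=0.\end{aligned} \tag{14}$$

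Let $\mathcal M$ be the matrix of (14). Eliminating $w,w'$ gives $Q_L=z^{2q}\det\mathcal M$. Its entries involve only the powers $z^{-1},1,z$, with $z$ confined to $2q$ columns and $z^{-1}$ to $2q$ rows. Cramer's rule proves the first assertion.

For the other two we may assume that $\mathcal L$ is invertible. Such triples are dense, and the general case follows by continuity and Fatou's lemma. The polynomial

$$p(\xi)=(1+\xi)^q\det\big(L_0+\lambda_A(\xi)L_1+\lambda_B(\xi)L_2\big)$$

then satisfies the hypotheses of Lemma 5.

Now eliminate $v$ from (14). The factor $\det\mathcal L$ does not depend on $(z,\Theta)$. Each block of order $q+1$ of the Schur complement has the form

$$\Phi_*I+\frac1q\sum_{i=0}^qV_i^*\Big(\sum_{\xi\in\mathcal Y\cup\{\xi_i\}}\frac{\Phi(\xi)}{\mu(\xi)}\Theta_{i,\xi}\Big)V_i. \tag{15}$$

Here $\Phi_*$ is a constant, and $\Phi$ is a linear combination of $1$, $\lambda_A$ and the entries of $\lambda_A^l(L_0+\lambda_AL_1+\lambda_BL_2)^{-1}$ for $l=0,1,2$. Since (15) is affine in $\Theta$, the second assertion follows.

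Each of these functions $\Phi$ becomes a polynomial of degree at most $q+1$ after multiplication by $(1+\xi)p$. Take $j$ and $E_\eta$ from Lemma 5. By (12), all the blocks (15) are unchanged if we replace $\Theta_{j,\xi_j}$ by zero and each $\Theta_{j,\eta}$ by

$$\Theta'_{j,\eta}=\Theta_{j,\eta}+DE_\eta J.$$

These matrices are Hermitian because $E_\eta$ is real. Compare their joint law with that of independent matrices, uniform in the balls of radii $1/2+2D|E_\eta|$ about $I$. The density of the former with respect to the latter is at most

$$\prod_\eta(1+4D|E_\eta|)^4\le C.$$

It therefore suffices to bound the expectation under the latter law.

That law is invariant under simultaneous conjugation of all the $\Theta'_{j,\eta}$ by $\operatorname{diag}(1,e^{\mathrm i\varphi})$. Multiplying the coordinates $w_{j+1},\dots,w_q$ by $e^{\mathrm i\varphi}$ shows that this conjugation acts on the blocks (15) as the substitution $z\mapsto e^{\mathrm i\varphi}z$, up to one common unitary similarity. Hence the zeros in $z$ have a rotation-invariant law. There are at most $4q$ of them, and each term of $\mathcal P$ is a Poisson kernel with rotational average $1$. This proves the third assertion. □

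### 3.4 Proof of the lower bound

Consider an algorithm with at most $k$ calls.

**Step 1: test polynomials.** Consider all nonzero products of $k+1$ polynomials $Q_L$. They lie in one finite-dimensional space of polynomials in $(z,\Theta)$. Normalize them in some norm, and let $\mathcal K$ be the closure of the resulting set. It is compact. By Proposition 7 and Fatou's lemma,

$$\mathbb E_\Theta\,\mathcal P(Q(\cdot,\Theta))\le Cq(k+1)\qquad(Q\in\mathcal K).$$

Fix $Q\in\mathcal K$. For almost every $\Theta$ the polynomial $zQ(z,\Theta)$ is not identically zero. Let $\psi(\cdot,\Theta)$ be the Blaschke product formed with its zeros in the open unit disc, normalized by $\psi(1,\Theta)=1$. We use two classical facts [11], with integrals taken for normalized arc length on the unit circle.

- A finite Blaschke product with $\psi(1)=1$ satisfies $\int|1-\psi|^2/|1-z|^2=\psi'(1)$. Here $\psi'(1)=1+\mathcal P(Q(\cdot,\Theta))$.
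- The $L^2$ closure of the polynomial multiples of a nonzero polynomial contains its Blaschke factor. This is a case of Beurling's theorem.

The second fact implies that $\psi$ lies in the joint $L^2$ closure of the functions $zQ\chi$, where $\chi$ is a polynomial in $(z,\Theta)$. Indeed, polynomials in $\Theta$ are dense. A function orthogonal to all $zQ\chi$ is thus, for almost every $\Theta$, orthogonal in $z$ to every $z^{l+1}Q$, $l\ge0$, and hence to $\psi$.

Since $W\ge1$ and $W\ge\Gamma|1-z|^2/(q+1)$,some $\chi$ satisfies

$$\mathbb E_\Theta\int\frac{|1-zQ\chi|^2}{W}<\delta:=\frac{Cq^2(k+1)}{\Gamma}. \tag{16}$$

This inequality is open in $Q$. By compactness, a finite set $\mathcal X$ of polynomials $\chi$ serves all $Q\in\mathcal K$.

The integrands in (16) form an equicontinuous family. We may therefore fix a finite set $\mathcal T$ of values of $\Theta$ with the following property. Write $\langle\cdot\rangle$ for the average over $\Theta\in\mathcal T$ and the $M$-th roots of unity $z$. For all large $M$, each $Q\in\mathcal K$ has a $\chi\in\mathcal X$ with

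$$\big\langle|1-zQ\chi|^2/W\big\rangle<2\delta. \tag{17}$$

Take the direct sum of the systems (13) over these pairs $(z,\Theta)$, with the averaged inner product. By Lemma 6, its solution satisfies, for large $M$,

$$\|x\|_H^2=\langle b^*H^{-1}b\rangle\ge c\,\Gamma^{-1/2}. \tag{18}$$

**Step 2: hiding the basis.** We use the rotation argument familiar from matrix-vector lower bounds [5, 9]. Give the algorithm $(U^*AU,U^*BU,U^*b)$, where $U$ is a Haar-distributed unitary matrix, and fix its internal randomness. Reveal $U$ progressively on the span $\mathcal S$ of $U^*b$ and of all the vectors exchanged so far.

Conditionally on what has been revealed, $U$ is Haar-distributed among the isometries from $\mathcal S^\perp$ to $(U\mathcal S)^\perp$. If the algorithm submits a vector outside $\mathcal S$, its image under $U$ can thus be generated as a linear combination of a vector in $U\mathcal S$ and a fresh standard complex Gaussian vector. Treat the output as one more submitted vector. In the original basis, the output $v$ is then obtained by linear combinations and $k$ calls, starting from $b$ and at most $qk+1$ independent Gaussian vectors.

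Associate $Q_L$ with each nonsingular call of type II. With every other call associate $\gamma^{2q}$, which is $Q_L$ for $L=(I,0,0)$. This factor clears the denominator of $h(A)=Rh(\Sigma_A)R$. One further factor $\gamma^{2q}$ clears those of $b$ and $b^*$. Let $Q\in\mathcal K$ be the normalized product, and put $\phi(z,\Theta)=b(z,\Theta)^*v(z,\Theta)$. Induction on the calls gives

$$Q\phi=\phi_0+\phi_1,\qquad\phi_0\in\mathcal V_0,\quad\phi_1\in\mathcal V_1.$$

Here $\mathcal V_0$ consists of the functions that, for each $\Theta\in\mathcal T$, are polynomials in $z$ of degree at most $4q(k+1)$. The space $\mathcal V_1$ is spanned by the products of such functions with the coordinate functions of the Gaussian vectors. Neither space depends on which calls were chosen, and their dimensions are bounded independently of $M$.

**Step 3: conclusion.** For large $M$ we have $\langle z\chi\phi_0\rangle=0$ for all $\chi\in\mathcal X$ and $\phi_0\in\mathcal V_0$.

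The space $\mathcal V_1$ is spanned by the functions $\mathbf 1_{\{\Theta=\Theta_0\}}z^l\zeta$, where $\Theta_0\in\mathcal T$, $0\le l\le4q(k+1)$, and $\zeta$ is a Gaussian coordinate function. As $M\to\infty$, their Gram matrix converges in probability to $|\mathcal T|^{-1}I$. Their inner products with any fixed bounded function converge to zero. So $\mathcal V_1$ becomes orthogonal to $\mathcal V_0$ and to the finitely many functions $\overline{z\chi}$. With probability tending to one, and uniformly over all choices of calls, it follows that

$$|\langle z\chi Q\phi\rangle|\le o(1)\,\langle|Q\phi|^2\rangle^{1/2}\le o(1)\,\langle|\phi|^2\rangle^{1/2}.$$

Choose $\chi$ as in (17) and write $\phi=(1-zQ\chi)\phi+zQ\chi\phi$. The Cauchy–Schwarz inequality and Lemma 6 give

$$|\langle\phi\rangle|\le\big(\sqrt{2\delta}+o(1)\big)\langle W|\phi|^2\rangle^{1/2}\le C\sqrt\delta\,\|v\|_H.$$

For large $M$ this event has probability greater than $1/2$, so it meets the event that the algorithm succeeds. Now $\langle\phi\rangle$ is the $H$-inner product of $x$ and $v$. Success therefore implies $|\langle\phi\rangle|\ge\frac12\|x\|_H^2$ and $\|v\|_H\le\frac32\|x\|_H$. Thus $\|x\|_H^2\le C\delta$. Comparing with (18),

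$$k+1\ge c\,q^{-2}\sqrt\Gamma\ge c\,q^{-5/2}\sqrt{D_q}.$$

This completes the proof of Theorem 1. □

## 4 Extensions and remarks

### 4.1 Real symmetric matrices

Splitting real and imaginary parts turns a Hermitian pair into a real symmetric pair, which is unitarily equivalent to $(A\oplus\bar A,B\oplus\bar B)$. Each call for that pair can be simulated by two calls for $(A,B)$. The lower bound therefore holds for real symmetric matrices, up to a factor $2$.

### 4.2 More than two matrices

Consider $\sum_{i=1}^NA_i^{\alpha_i}$, with $N$ and the exponents $\alpha_i\in(0,1)$ fixed, and allow all the matrices in both types of calls. Taking all but two of them equal to $I$ changes $D_q$ by a factor bounded in terms of $N$. The lower bound for every pair thus persists.

Conversely, on $[1,\kappa]$ the function $\sum_{l=0}^m\sigma_l^{\alpha_i}\lambda/(\lambda+\sigma_l)$, with $\sigma_l=\kappa^{l/m}$, lies between $\kappa^{-1/m}\lambda^{\alpha_i}/2$ and $(m+1)\lambda^{\alpha_i}$. These functions give a preconditioner with $1+N(m+1)$ blocks. The optimal exponent is therefore still of order $1/q$, although we do not determine its value for $N\ge3$.

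### 4.3 Sparse matrices

For $q\ge\log\kappa$ and fixed powers, $D_q$ is bounded, and $O(\log(1/\varepsilon))$ calls suffice. System (10) has $O(q)$ times as many nonzero entries as $A$ and $B$ together. If these are real symmetric diagonally dominant matrices, so is the matrix of (10), and the nearly linear time solvers of [18] apply to it. The type I calls can be approximated by shifted solves [12].

The lower bound does not restrict algorithms that read the matrix entries. Nor does it apply to special pairs, such as spectrally equivalent ones. The dimension of the hard instances is finite, but the compactness argument gives no explicit bound for it.

## 5 Conclusion

For two noncommuting matrices, black-box reductions of a fractional system to linear systems with $q$ unknown vectors need a number of calls of order $\kappa^{\theta_q/2}$, at fixed $q$ and fixed accuracy. Adaptivity, randomization, complex coefficients and exact FLS solvers do not lower this exponent, and Algorithm 1 attains it. It remains to close the factor $q^{5/2}\log(1/\varepsilon)$ in (5) and to find the exact exponent for three or more matrices.

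## A Proof of Theorem 2

We may assume $\kappa>1$, and also $\alpha<1$, since the case $\alpha=1$ follows by continuity. Write $\xi=\kappa^r$ and $D=\kappa^\theta$, with $0<\theta<\beta$. Set

$$\hat\alpha=\frac1{1-\alpha},\qquad\hat\beta=\frac1{1-\beta},\qquad\ell=1-\frac\beta\alpha.$$

The graph of $\log_\kappa\mu=\min\{\alpha(1+r),\beta,\beta(1-r)\}$ has a rising side, a plateau $[-\ell,0]$ of height $\beta$, and a falling side. On these three parts, $\log_\kappa F$ has slopes $\alpha-1,\,-1,\,-\beta$, and $\log_\kappa\Psi$ has slopes $\alpha,\,0,\,1-\beta$.

Each point $y$ determines an interval of values of $r$ on which $\mu\le D\mu_y$. We have $D_q\le D$ exactly when $q$ such intervals cover the part of the graph above height $\theta$. By (7), one interval spans a height of at most $\theta\hat\alpha$ on the rising side and at most $\theta\hat\beta$ on the falling side. Any piece of a side of at most that height can be covered by one interval. An interval containing $-\ell$ contains the whole plateau.

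Given a cover, select among the intervals containing $-\ell$ one that extends farthest to the left. Let $k-1$ intervals lie entirely to the left of $-\ell$, and let $j-1=q-k$ count the remaining ones. Put

$$d_1=\beta-\theta-(k-1)\theta\hat\alpha,\qquad d_2=\beta-\theta-(j-1)\theta\hat\beta,$$

and denote positive parts by $d_i^+$. A cover exists if and only if, for some $k,j\ge1$ with $k+j=q+1$, one interval covers the plateau, the top height $d_1^+$ of the rising side and the top height $d_2^+$ of the falling side.

Place $y$ as far to the left as covering the right endpoint allows. The left endpoint is then covered exactly when one of the following holds:

$$\begin{aligned}\text{(a)}\quad&\tfrac{1-\beta}\beta d_2\le\theta\quad\text{and}\quad d_1^++\tfrac{1-\beta}\beta d_2^+\le\theta\hat\alpha;\\ \text{(b)}\quad&\tfrac{1-\beta}\beta d_2>\theta\quad\text{and}\quad\tfrac{1-\alpha}\alpha d_1^++\ell+d_2\le\theta\hat\beta.\end{aligned}$$

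Expanding the positive parts shows that (a) is equivalent to

$$\frac1\theta\le\min\Big\{\frac{1+k\hat\alpha}\beta,\ \frac{j\hat\beta}\beta,\ k\hat\alpha+\frac j\beta\Big\}. \tag{19}$$

Condition (b), together with $\hat\beta/\beta=\hat\beta+1/\beta$, gives

$$j\hat\beta+\frac j\beta<\frac1\theta\le\frac k\alpha+j\hat\beta,\qquad\frac1\theta\le\frac{1+j\hat\beta}\beta=j\hat\beta+\frac{j+1}\beta.$$

The first chain forces $k>j$, since $\alpha\ge\beta$. As $\hat\alpha\ge\hat\beta\ge1$, the last inequality then implies (19) for the pair $(k-1,j+1)$. So (b) adds no new cases. Maximizing the right-hand side of (19) over $k$ and $j$ gives (6). □
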